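# The degeneracy subspace and the complexity of local minimization with Lagrangian Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract** Methods for equality-constrained optimization normally see second derivatives only through the Hessian of the Lagrangian, for one multiplier at a time. We determine what this costs when the constraints are degenerate. Suppose that the second derivatives are bounded and Lipschitz-continuous, and that the nonsmooth penalty function is bounded below. Suppose also that on its initial level set the objective gradient is bounded and the approximate degeneracy subspace, defined by a fixed singular value threshold, has dimension at most $m$. The task is to find a point from which the penalty function cannot be decreased by more than a suitable constant times $\varepsilon^{3/2}$ within distance $\varepsilon^{1/2}$. We prove that the worst-case number of evaluations is of order $(m+1)\varepsilon^{-3/2}$. The upper bound is attained by a method that models constraint curvature in full only along the degeneracy subspace. It needs no constraint qualification and does not depend on the numbers of variables and constraints, but its subproblems are nonconvex. The lower bound holds for all algorithms, including randomized ones, when the number of variables is large enough.

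**Keywords** sequential quadratic programming · degeneracy subspace · evaluation complexity · lower bound · second-order optimality · global convergence

## 1 Introduction

The stabilized sequential quadratic programming (SQP) method of Wright [18] converges superlinearly without constraint qualifications when started near a suitable primal-dual solution [8,12]. Its globalization has proved difficult. Izmailov and Uskov [13] attributed this to the stabilization itself, which acts in all dual directions and tends to produce many short steps. They proposed to stabilize only along the degeneracy subspace and to use ordinary SQP on its complement. They supported this proposal by local convergence theorems and experiments, and left global convergence aside.

Their work suggests a question about all Newton-type methods. Is the degeneracy subspace exactly what makes a degenerate problem harder than a regular one, even far from solutions? We answer this question for the number of evaluations needed to reach approximate local minimality.

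Consider the problem
$$
\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}
$$
where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ are twice differentiable, and let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. We allow $l=0$. An algorithm learns about (1) through an oracle that, when called at a pair $(x,\lambda)$ of its choice, returns
$$
f(x),\quad f'(x),\quad h(x),\quad h'(x),\quad \frac{\partial^2L}{\partial x^2}(x,\lambda). \tag{2}
$$
This is the information used by SQP, by its stabilized versions, and by Newton implementations of multiplier methods.

Fix $c>0$ and $\Gamma>0$, and set
$$
\varphi(x)=f(x)+c\|h(x)\|. \tag{3}
$$
We call $x$ an *$(r,\Gamma)$-minimizer* if
$$
\varphi(x)\le\varphi(y)+\Gamma r^3\quad\forall\,y\in\mathcal B(x,r). \tag{4}
$$
With $r=\varepsilon^{1/2}$, this extends the usual notion of an approximate second-order point. If $l=0$ and $f''$ is Lipschitz-continuous, the conditions $\|f'(x)\|\le r^2$ and $f''(x)\succeq-rI$ imply (4) for a suitable $\Gamma$. Conversely, (4) implies that $\varphi+2\Gamma\|\cdot-x\|^3$ has a local minimizer inside $\mathcal B(x,r)$, where the added term has gradient $O(r^2)$ and Hessian $O(r)$. As with any penalty approach, such points can be infeasible.

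The *degeneracy subspace* at $\bar x$ is $\ker(h'(\bar x))^{\mathrm T}$. To use it away from solutions, fix a threshold $s>0$. Let $P(x)$ be the orthogonal projector onto the span of the eigenvectors of $h'(x)(h'(x))^{\mathrm T}$ with eigenvalues less than $s^2$. If $s$ is less than every positive singular value of $h'(\bar x)$, then $P(x)$ tends to the projector onto the degeneracy subspace as $x\to\bar x$.

For fixed $M,\Delta>0$, let $\mathcal P(m)$ be the class of problems (1), of all dimensions and with a given starting point $x^0$, that satisfy the following assumptions:

(A1) $f''$ and $h''$ are bounded by $M$ and Lipschitz-continuous with constant $M$.

(A2) $\varphi(x^0)-\inf\varphi\le\Delta$.

(A3) If $\varphi(x)\le\varphi(x^0)$, then $\|f'(x)\|\le M$ and $\operatorname{rank}P(x)\le m$.

The case $m=0$ is uniform regularity of the constraints. For $m>0$, the small singular values are unrestricted and the rank of $h'$ may vary.

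Our main result is the following. Suppose that $\Gamma$ exceeds an explicit constant depending on $M$, $c$ and $s$, and that $r$ is small. Then *the worst-case number of calls needed to find an $(r,\Gamma)$-minimizer on $\mathcal P(m)$ is of order*
$$
(m+1)\,\Delta\,r^{-3},
$$
*for both deterministic and randomized algorithms.* The implied constants depend only on $M$, $c$, $s$ and $\Gamma$. Thus regular constraints add nothing to the order of complexity, however many there are, while each dimension of the degeneracy subspace costs as much as a whole unconstrained problem. In particular, no stabilization or globalization of SQP can have a bound for this task that is independent of $m$.

Without constraints, the order $\varepsilon^{-3/2}$ is attained by cubic regularization [14] and is optimal [4]. For regular constraints, Dimou and O'Neill [7] obtained this order for approximate second-order points. Bounds without constraint qualifications are known for scaled stationarity [5] and for approximate Fritz John points [11]. These first-order conditions, however, hold at every feasible point of (1) with degenerate constraints. Cartis, Gould and Toint [6] bound the cost of finding higher-order approximate minimizers of composite functions such as (3), also defined by the possible decrease over a ball. They count the Hessians of all constraints as one evaluation, so the effect studied here does not appear. We are not aware of earlier complexity bounds in terms of the degeneracy subspace.

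Throughout, vector norms are Euclidean, and linear and multilinear mappings carry the induced norms. The Frobenius norm is $\|\cdot\|_F$, and $\mathcal B(x,r)$ is a closed ball. For a feasible $\bar x$, the set $\mathcal M(\bar x)$ consists of those $\lambda$ for which $\frac{\partial L}{\partial x}(\bar x,\lambda)=0$.

Section 2 gives the method attaining the upper bound, together with its asymptotic properties. Section 3 proves the lower bound, which is the main part of the work. Section 4 discusses the scope of the results.

## 2 A subspace method and its convergence

Let $R(x)$ be the pseudoinverse of $(I-P(x))h'(x)$, and let $\lambda(x)=-(R(x))^{\mathrm T}f'(x)$. The singular value decomposition gives
$$
h'(x)R(x)=I-P(x),\qquad \|R(x)\|\le 1/s. \tag{5}
$$
We use the model
$$
\begin{aligned}
\psi(x;\xi)={}&f(x)+\langle f'(x),\xi\rangle+\frac12\Big\langle\frac{\partial^2L}{\partial x^2}(x,\lambda(x))\xi,\xi\Big\rangle\\
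&+c\,\Big\|h(x)+h'(x)\xi+\frac12P(x)h''(x)[\xi,\xi]\Big\|.
\end{aligned} \tag{6}
$$
On $\ker P(x)$, the constraints are linearized and their curvature is moved into the objective, as in SQP. On $\operatorname{im}P(x)$, their curvature is kept in full. The splitting follows [13]. We combine it with a second-order correction [9] and cubic regularization [14]. Set
$$
K=\frac M6+\frac{M^2}{2s},\qquad \Gamma_0=K\Big(1+\frac Ms+2c\Big). \tag{7}
$$

**Algorithm 21** Choose $r\in[0,s/(2M)]$. Call the oracle at $(x^0,0)$ and set $k=0$.

1. Compute $\lambda(x^k)$ and an orthonormal basis $e^1,\dots,e^{m_k}$ of $\operatorname{im}P(x^k)$. Call the oracle at $x^k$ with the multipliers $\lambda(x^k),e^1,\dots,e^{m_k}$. Together with $f''(x^k)$, the answers determine $\psi(x^k;\cdot)$.
2. Find a feasible point $\xi^k$ of the problem
$$
\text{minimize } \psi(x^k;\xi)+5\Gamma_0\|\xi\|^3\quad\text{subject to }\|\xi\|\le s/M, \tag{8}
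$$
whose objective value exceeds the global minimum by at most $\Gamma_0r^3$.
3. Call the oracle at $(x^k+\xi^k,0)$ and set
$$
x^{k+1}=x^k+\xi^k-R(x^k)\big(h(x^k+\xi^k)-h(x^k)-h'(x^k)\xi^k\big).
$$
4. Call the oracle at $(x^{k+1},0)$. If $\varphi(x^k)-\varphi(x^{k+1})<\Gamma_0r^3$, return $x^k$. Otherwise increase $k$ by 1 and go to step 1.

### 2.1 Global complexity

The model (6) agrees with $\varphi$ up to a cubic error after a change of variables that straightens the regular constraints.

**Lemma 1** *Let (A1) hold and let $\|f'(x)\|\le M$. Suppose that $\zeta=\xi-R(x)b$, and that for some $t\ge0$*
$$
\|\xi\|\le t,\quad\|\zeta\|\le t,\quad\|b\|\le Mt^2/2,\quad\big\|b-\tfrac12h''(x)[\xi,\xi]\big\|\le Kt^3.
$$
*Then $|\varphi(x+\zeta)-\psi(x;\xi)|\le\Gamma_0t^3$.*

*Proof* We omit the argument $x$. By (5), $\|\zeta-\xi\|\le Mt^2/(2s)$. Hence replacing $\zeta$ by $\xi$ in the quadratic term of the Taylor expansion of $f$ or $h$ changes that term by at most $M^2t^3/(2s)$. Up to errors of norm at most $Kt^3$, the values $f(x+\zeta)$ and $h(x+\zeta)$ therefore equal
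$$
f+\langle f',\xi\rangle+\langle\lambda,b\rangle+\tfrac12\langle f''\xi,\xi\rangle
\quad\text{and}\quad
h+h'\xi-(I-P)b+\tfrac12h''[\xi,\xi].
$$
Replacing $b$ by $\frac12h''[\xi,\xi]$ gives the two expressions in (6). Since $\|\lambda\|\le M/s$, this adds errors of at most $(M/s)Kt^3$ and $Kt^3$, respectively. The assertion follows from (7). □

**Proposition 1** *Let (A1) hold and let $\|f'(x^k)\|\le M$. Then $\|x^{k+1}-x^k\|\le\frac32\|\xi^k\|$, and for all $y\in\mathcal B(x^k,s/(2M))$*
$$
\varphi(x^{k+1})+\Gamma_0\|\xi^k\|^3\le\varphi(y)+12\Gamma_0\|y-x^k\|^3+\Gamma_0r^3. \tag{9}
$$

*Proof* Let $b=h(x^k+\xi^k)-h(x^k)-h'(x^k)\xi^k$. Then $\|b\|\le M\|\xi^k\|^2/2$ and $\|R(x^k)b\|\le\|\xi^k\|/2$. Lemma 1 applies with $t=\frac32\|\xi^k\|$ and gives
$$
\varphi(x^{k+1})\le\psi(x^k;\xi^k)+4\Gamma_0\|\xi^k\|^3.
$$

Next take $\zeta=y-x^k$, $b=\frac12h''(x^k)[\zeta,\zeta]$, $\xi=\zeta+R(x^k)b$ and $t=\frac54\|\zeta\|$. Then $\|\xi\|\le t\le s/M$, and
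$$
\|b-\tfrac12h''(x^k)[\xi,\xi]\|\le Mt\|\zeta-\xi\|\le Kt^3.
$$
By Lemma 1, the optimal value of (8) is at most $\varphi(y)+6\Gamma_0t^3\le\varphi(y)+12\Gamma_0\|\zeta\|^3$. Combining the two estimates with step 2 yields (9). □

**Theorem 1** *For any problem in $\mathcal P(m)$ and any $r\in(0,s/(2M)]$, Algorithm 21 returns an $(r,14\Gamma_0)$-minimizer after at most*
$$
1+(m+3)\Big(1+\frac{\Delta}{\Gamma_0r^3}\Big)
$$
*calls of the oracle (2).*

*Proof* Every iteration but the last decreases $\varphi$ by at least $\Gamma_0r^3$. Hence (A3) applies at the start of each iteration, and by (A2) there are at most $1+\Delta/(\Gamma_0r^3)$ iterations. Each makes $m_k+3\le m+3$ calls. At termination, the test in step 4 and (9) give (4) with $\Gamma=14\Gamma_0$. □

The algorithm does not need to know $m$. The same quantity also controls the cost of the nonconvex subproblem (8). Introduce one variable for each of the $m_k$ quadratic components in (6), and three more for the norm and the cubic term. Then (8) becomes a quadratically constrained quadratic program with $2m_k+O(1)$ inequalities, one of which can be taken to be a ball. For rational data and a fixed number of inequalities, such programs can be solved to accuracy $\tau$, in both feasibility and value, in time polynomial in the data size and $\log(1/\tau)$ [2]; see also [10].

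### 2.2 Limit points and rate of convergence

With $r=0$, the test in step 4 is never satisfied, by (9) with $y=x^k$.

**Theorem 2** *For a problem in $\mathcal P(m)$, let $\{x^k\}$ be generated by Algorithm 21 with $r=0$, and let $\bar x$ be an accumulation point of this sequence.*

(a) *If $h(\bar x)=0$, then for every $\xi\in\ker h'(\bar x)$ there exists $\lambda\in\mathcal M(\bar x)$ such that $\|\lambda\|\le c$ and $\langle\frac{\partial^2L}{\partial x^2}(\bar x,\lambda)\xi,\xi\rangle\ge0$.*

(b) *If for some $\gamma>0$ and all $y$ near $\bar x$*
$$
\varphi(y)\ge\varphi(\bar x)+\gamma\|y-\bar x\|^2, \tag{10}
$$
*then $\{x^k\}$ converges to $\bar x$, and $\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^{3/2})$.*

*Proof* The values $\varphi(x^k)$ decrease to $\varphi(\bar x)$. Passing to the limit in (9), we obtain $\varphi(\bar x)\le\varphi(y)+12\Gamma_0\|y-\bar x\|^3$ for all $y$ near $\bar x$.

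For (a), the choices $y=\bar x\pm t\xi$ show that $\langle f'(\bar x),\xi\rangle=0$. Taking $y=\bar x+t\xi+t^2w/2$ and letting $t\to0$ then gives
$$
\max_{\|\lambda\|\le c}\Big(\Big\langle\frac{\partial L}{\partial x}(\bar x,\lambda),w\Big\rangle+\Big\langle\frac{\partial^2L}{\partial x^2}(\bar x,\lambda)\xi,\xi\Big\rangle\Big)\ge0\quad\forall\,w\in\mathbb R^n.
$$
By the minimax theorem, one $\lambda$ serves for all $w$. This $\lambda$ has the required properties.

For (b), let $x^k$ be close to $\bar x$ and take $y=\bar x$ in (9). Since $\varphi(x^{k+1})\ge\varphi(\bar x)$, we get $\|\xi^k\|^3\le12\|x^k-\bar x\|^3$, so (10) applies at $x^{k+1}$. Thus $\gamma\|x^{k+1}-\bar x\|^2\le12\Gamma_0\|x^k-\bar x\|^3$, and induction completes the proof. □

Condition (10) holds, in particular, if $\bar x$ is feasible and some $\bar\lambda\in\mathcal M(\bar x)$ with $\|\bar\lambda\|<c$ satisfies the second-order sufficient condition. The method does not have to approximate this multiplier, and the presence of critical multipliers does not affect the result. The order $3/2$ is the one obtained by Anitescu [1] with quadratic models of all constraints, under the Mangasarian–Fromovitz condition.

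## 3 The lower bound

We first construct a degenerate point with a descent direction that takes order $m$ calls to find. We then join many such points so that they must be dealt with one after another. The chain and its random rotation follow the scheme of [4]. The use of a planted Gaussian model and truncated likelihood ratios against adaptive queries is inspired by [15].

In this section, $C$ denotes positive absolute constants, which may change from line to line.

### 3.1 A direction hidden from the oracle

Let $N=C_0d$, and let $G:\mathbb R^{d\times d}\to\mathbb R^N$ be a linear mapping with independent standard normal coefficients. By the restricted isometry theorem [3, Theorem 2.3], the integer $C_0$ can be fixed so that, with probability tending to 1 as $d\to\infty$,
$$
0.98N\|X\|_F^2\le\|GX\|^2\le1.02N\|X\|_F^2\quad\text{whenever }\operatorname{rank}X\le2. \tag{11}
$$
Let $u$ be uniformly distributed on the unit sphere of $\mathbb R^d$, independently of $G$, and set
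$$
BX=G\big(X-\tfrac78\langle Xu,u\rangle uu^{\mathrm T}\big),\qquad A=B/\sqrt{1.02N}. \tag{12}
$$
By a *trap* we mean the random pair $(A,u)$, with $G$ conditioned on (11). For a unit vector $z$, the norm $\|A(zz^{\mathrm T})\|$ is close to 1 if $z$ is orthogonal to $u$, and is at most $1/8$ if $z=u$.

Consider the following game. At step $i$, a player chooses $\lambda_i\in\mathbb R^N$ and $z_i\in\mathbb R^d$, using the earlier answers. The player is then told the three linear mappings
$$
X\mapsto\langle\lambda_i,BX\rangle,\qquad v\mapsto B(z_iv^{\mathrm T}),\qquad v\mapsto B(vz_i^{\mathrm T}).
$$

We will use concentration on the sphere [16, Theorem 5.1.4] in the following form. If $v$ is uniform on the unit sphere of $\mathbb R^{d'}$ and $g$ is Lipschitz-continuous with constant $\ell$, then $\mathbb E\exp(g(v)-\mathbb Eg(v))\le\exp(C\ell^2/d')$.

**Proposition 2** *There exist absolute constants $\alpha>0$ and $d_0$ with the following property. If $d\ge d_0$ and $k=\lfloor\alpha d\rfloor$, then for any strategy played against a trap, the probability that $\langle u,z_i\rangle^2>\|z_i\|^2/10$ for some $i\le k$ is at most $1/16$.*

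*Proof* It suffices to show that, without conditioning on (11), this probability tends to zero as $d\to\infty$, uniformly over deterministic strategies. Let $\delta\in(0,1/30]$ and $\alpha\in(0,\delta/4]$ be constants to be chosen below.

Orthogonalizing the queries, and replacing dependent ones by new directions, can only give the player more information. We may therefore assume that the $z_i$ are orthonormal and that the $\lambda_i$ are orthonormal. Let $Z_i$ and $\Lambda_i$ be the spans of the first $i$ of these vectors, and let $q_i$ be the squared norm of the projection of $u$ onto $Z_i$. It is enough to bound the probability that $q_k>\delta$.

Define $J_zv=B(zv^{\mathrm T}+vz^{\mathrm T})$. We claim that, with probability tending to 1,
$$
\|J_z\|\le5\sqrt N\|z\|,\qquad\|J_z\|_F^2\ge2(1-\delta)Nd\|z\|^2 \tag{13}
$$
for all $z$. First put $G$ in place of $B$. For a fixed unit $z$, the rows of $J_z$ are independent normal vectors with covariance $2(I+zz^{\mathrm T})$. So the second inequality, with $\delta/4$ in place of $\delta$, fails with probability at most $\exp(-\delta^2Nd/C)$. Under (11) we have $\|J_z\|\le3\sqrt N\|z\|$, and hence $z\mapsto\|J_z\|_F$ has Lipschitz constant $3\sqrt{Nd}$. A union bound over a net of $(C/\delta)^d$ unit vectors gives the second inequality, with $\delta/2$, for all $z$. Passing from $G$ to $B$ changes $J_z$ by an operator of rank at most one and norm at most $2\sqrt N\|z\|$. This proves the claim.

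For $0\le i<k$, let $E_i$ be the event that $q_i\le\delta<q_{i+1}$ and that (13) holds for all $z\in Z_i$. It remains to show that $\sum_i\mathbb P(E_i)\to0$. For a fixed $u$, the event $E_i$ is determined by the first $i$ answers.

We compare with the *null model*, in which $B$ is standard normal and independent of $u$. For a fixed $u$, the law of $B$ in (12) has density
$$
8^N\exp\big(-\tfrac{63}2\|B(uu^{\mathrm T})\|^2\big)
$$
with respect to the null law. Let $w_i(u)$ be the conditional expectation of this density, in the null model, given the first $i$ answers.

In the null model, the component of $B$ in $\Lambda_i^\perp\otimes Z_i^\perp\otimes Z_i^\perp$ is conditionally standard normal, and the complementary component is known. This follows by induction, since each answer reveals the projection of the unseen component onto a subspace determined by the past.

Write $u=u_1+u_2$ with $u_1\in Z_i$ and $u_2\in Z_i^\perp$. Let $\Pi$ be the orthogonal projector onto $\Lambda_i^\perp$, and set
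$$
a=1-\|u_2\|^4\le2q_i,\qquad\mu=\Pi B(uu^{\mathrm T}-u_2u_2^{\mathrm T}),\qquad\vartheta=63/64.
$$
Conditionally, $\Pi B(uu^{\mathrm T})$ is normal on $\Lambda_i^\perp$, with mean $\mu$ and covariance $(1-a)I$. Each of the other $i$ coordinates contributes a factor of at most 8 to the density. Evaluating the Gaussian integral gives
$$
w_i(u)\le8^i(1-\vartheta a)^{-(N-i)/2}\exp\Big(-\frac{\vartheta\|\mu\|^2}{2(1-\vartheta a)}\Big).
$$
Since $-\ln(1-t)\le t+t^2$ on $[0,1/2]$, for $q_i\le\delta$ we obtain
$$
w_i(u)^2\le64^k\exp\big(4N\delta^2+\vartheta(Na-\|\mu\|^2)\big). \tag{14}
$$

Now fix answers for which (13) holds on $Z_i$. In the null model, $u$ is still uniform. Given $u_1$ with $q_i\le\delta$, write $u_2=\sqrt{1-q_i}\,v$, where $v$ is uniform on the unit sphere of $Z_i^\perp$. Then
$$
\mu=\Pi J_{u_1}\big(\tfrac12u_1+\sqrt{1-q_i}\,v\big).
$$
Removing $i$ directions on each side of an operator $J$ reduces $\|J\|_F^2$ by at most $2i\|J\|^2$. Thus (13) and $i\le\delta d$ give
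$$
\mathbb E_v\|\mu\|^2\ge(1-q_i)q_i\,\frac{2(1-\delta)Nd-50iN}{d}\ge2Nq_i-54N\delta^2\ge Na-54N\delta^2.
$$
Also by (13), $\|\mu\|^2$ has Lipschitz constant $CN\delta$ as a function of $v$. Concentration on the sphere, (14) and $N=C_0d$ now yield
$$
\mathbb E_u\big[w_i(u)^2\,\mathbf 1_{\{q_i\le\delta\}}\big]\le64^k\exp(C_1\delta^2d). \tag{15}
$$
On the other hand, $\sqrt{q_{i+1}}$ is a 1-Lipschitz function of $u$ with mean at most $\sqrt{k/d}\le\sqrt\delta/2$. Hence $\mathbb P_u(q_{i+1}>\delta)\le\exp(-\delta d/C_2)$. Here $C_1$ and $C_2$ are absolute constants.

Apply the Cauchy–Schwarz inequality in $u$, and then average over the answers. In the original model this gives
$$
\mathbb P(E_i)\le\exp\Big(\frac d2\big(\alpha\ln64+C_1\delta^2-\delta/C_2\big)\Big).
$$
Choose first $\delta$ and then $\alpha$ small enough that the exponent is negative. The sum over $i<k$ then tends to zero. □

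For small $m$ we will use instead the *trivial trap*, with $d=1$, $N=0$, $u=1$ and $A=0$.

For either kind of trap, write $z=pu+w$ with $p=\langle u,z\rangle$, and set
$$
X(z)=\tfrac18p^2uu^{\mathrm T}+p(uw^{\mathrm T}+wu^{\mathrm T})+ww^{\mathrm T}.
$$
For a nontrivial trap, $A(zz^{\mathrm T})=\widehat GX(z)$, where $\widehat G=G/\sqrt{1.02N}$. In both cases
$$
\|A(zz^{\mathrm T})\|\le\|X(z)\|_F=\big(p^4/64+2p^2\|w\|^2+\|w\|^4\big)^{1/2}\le\|z\|^2. \tag{16}
$$
Thus $g(z)=\|z\|^2-\|A(zz^{\mathrm T})\|$ satisfies $0\le g(z)\le\|z\|^2$.

### 3.2 A chain of traps

Fix smooth nondecreasing functions $S$ and $\beta$ on $\mathbb R$ with these properties:

- $S(t)=0$ if and only if $t\le0$, and $S(t)=1$ for $t\ge1$.
- $\beta(t)=0$ for $t\le1/2$, $\beta$ is constant on $[5,\infty)$, and $\beta'\ge1+3\max S'$ on $[3/4,4]$.

With a trap we associate the functions
$$
\omega(z)=S(2-\|z\|^2),\qquad W(z)=\beta(p^2)S(2-\|w\|^2),\qquad\pi(z)=S(p^2-2)S(2-\|w\|^2).
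$$
The first localizes the trap, the second continues the descent along $u$, and the third records that the trap has been left. Note that $\omega(z)>0$ implies $\pi(z)=0$. Moreover, $W$ and $\pi$ vanish near $z$ unless
$$
\langle u,z\rangle^2>\max\{\|z\|^2/10,\ 1/4\}. \tag{17}
$$

Take $T$ traps $(A_j,u_j)$ of the same dimensions, and matrices $U_j\in\mathbb R^{n_0\times d}$ such that $(U_1,\dots,U_T)$ has orthonormal columns. For $x\in\mathbb R^{n_0}$, put $z_j=U_j^{\mathrm T}x$. Let $\omega_j,W_j,\pi_j,g_j$ be the functions of the $j$-th trap evaluated at $z_j$, and let $\pi_0=1$. Define
$$
Q_j=S\Big(1-\sum_{i<j}(1-\pi_i)^2\Big),
$$
$$
F(x)=\sum_{j=1}^T\big(\pi_{j-1}W_j+Q_j\omega_j\|z_j\|^2\big),\qquad H(x)=\sum_{j=1}^TQ_j\omega_jA_j(z_jz_j^{\mathrm T}).
$$
If $\omega_i>0$, then $Q_j=0$ for all $j>i$. So at any point at most one product $Q_j\omega_j$ is nonzero. This allows all traps to share the same $N$ constraints.

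Finally, let $R_0=C_3T$ with a sufficiently large absolute constant $C_3$, and set
$$
\chi(x)=S(4-\|x\|^2/R_0^2),\qquad f_0=\tfrac12\|x\|^2-\chi F,\qquad h_0=\chi H,\qquad\varphi_0=f_0+\|h_0\|.
$$
Where $\chi=1$, we have
$$
\varphi_0(x)=\tfrac12\|x\|^2-\sum_{j=1}^T\big(\pi_{j-1}W_j+Q_j\omega_jg_j\big). \tag{18}
$$

**Lemma 2** *It holds that $0\le\chi F\le CT$ and $\|(\chi F)'\|\le C\sqrt T$. The second and third derivatives of $f_0$, and the first three derivatives of $h_0$, are bounded by $C$.*

*Proof* The functions $W$, $\pi$, $\omega\|z\|^2$ and $\omega A(zz^{\mathrm T})$ are bounded by $C$, together with their first three derivatives. Each term $\pi_{j-1}W_j$ involves only two consecutive blocks. Hence the sum of these terms is at most $CT$, its gradient has norm at most $C\sqrt T$, and its second and third derivatives are bounded by $C$.

The derivatives of $Q_j$ vanish unless $D=\sum_{i<j}(1-\pi_i)^2<1$. In that case $\|D'\|^2\le CD\le C$, while $D''$ and $D'''$ are block diagonal and bounded. So the first three derivatives of $Q_j$ are bounded by $C$. Wherever $Q_j\omega_j$ vanishes, all its derivatives vanish too. Thus at any point at most one term containing $Q_j\omega_j$ contributes to the derivatives of $F$ or $H$.

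The $i$-th derivative of $\chi$ is bounded by $CR_0^{-i}$, and the product rule completes the proof. □

We next show that a decrease of second order is available at every point until the last trap has been left.

**Lemma 3** *Let $\rho\in(0,1/50]$, and suppose that $\|x\|>R_0$ or $\pi_T<1$. Then there exists $x'$ such that*
$$
\|x'-x\|\le C\rho,\qquad\|h_0(x')-h_0(x)\|\le C\rho^2,\qquad\varphi_0(x')\le\varphi_0(x)-\rho^2. \tag{19}
$$

*Proof* If $\|x\|>R_0$, move $x$ towards the origin by the distance $\rho^2$. By Lemma 2, this gives (19) when $C_3$ is large enough.

Otherwise, $\chi=1$ at all points used below. Let $j$ be the first index with $\pi_j<1$, so that $Q_j=\pi_{j-1}=1$. We change only the block $z=z_j$, and omit the index $j$. By (18), as a function of $z$, $\varphi_0$ is the sum of
$$
V(z)=\tfrac12\|z\|^2-W(z)-\omega(z)g(z)
$$
and a nonincreasing function of $\pi(z)$. It is therefore enough to decrease $V$ by $\rho^2$ without decreasing $\pi$.

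For $\|z\|<1$ we have $h_0=A(zz^{\mathrm T})$. Together with Lemma 2, this gives
$$
\|\partial h_0/\partial z\|\le C\min\{\|z\|,1\}. \tag{20}
$$
In each of the following cases, the first two estimates in (19) follow from (20) and the length of the step.

*Case 1: $\|z\|\le20\rho$.* Take $z'=24\rho u$. At both points $W=\pi=0$ and $\omega=1$. We have $V(z)\ge-\|z\|^2/2\ge-200\rho^2$, while (16) gives $V(z')\le-\frac38\|z'\|^2=-216\rho^2$.

*Case 2: $\|z\|>20\rho$ and $\|w\|\le\min\{|p|/4,1/2\}$.* Since $\pi(z)<1$, we have $p^2<3$. Also $p^2\ge\frac{16}{17}\|z\|^2$, and (16) gives $g(z)\ge\frac35\|z\|^2$. Consider
$$
z_\tau=\sqrt\tau\,z,\qquad 1\le\tau\le1+10\rho^2/\|z\|^2.
$$
This segment has length at most $5\rho^2/\|z\|$. On it $\tau\|w\|^2\le1$, so $\pi$ does not decrease, and
$$
\frac{d}{d\tau}V(z_\tau)=\tfrac12\|z\|^2-p^2\beta'(\tau p^2)-\omega(z_\tau)g(z)+\tau\|z\|^2S'(2-\tau\|z\|^2)g(z).
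$$
If $\tau\|z\|^2\le1$, this is at most $\frac12\|z\|^2-g(z)\le-\|z\|^2/10$. Otherwise $\tau p^2\in[3/4,4]$ and the last term is at most $2\|z\|^2\max S'$, so the choice of $\beta$ gives the same bound. Hence $V$ decreases by at least $\rho^2$.

*Case 3: $\|z\|>20\rho$ and $\|w\|>\min\{|p|/4,1/2\}$.* The trap is then nontrivial, and $\|w\|\ge\min\{\|z\|,1\}/5\ge4\rho$. Consider
$$
z_\tau=pu+\tau w,\qquad 1-4\rho^2/\|w\|^2\le\tau\le1.
$$
This segment has length $4\rho^2/\|w\|$, and $\tau\ge3/4$ on it. The functions $W$, $\pi$ and $\omega$ are nonincreasing in $\tau$.

Suppose that $\omega(z_\tau)>0$. Then $|p|<\sqrt2$, so $\|w\|>|p|/4$, and therefore $\|z_\tau\|\le6\tau\|w\|$. Put $X=X(z_\tau)$ and $Y=\tau\,dX/d\tau$. Direct computation gives
$$
\langle X,Y\rangle=2\tau^2\|w\|^2\|z_\tau\|^2,\qquad\|Y\|_F\le2\tau\|w\|\,\|z_\tau\|.
$$
All linear combinations of $X$ and $Y$ have rank at most two. Hence (11) and (16) imply
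$$
\langle\widehat GX,\widehat GY\rangle\ge\langle X,Y\rangle-\tfrac1{24}\|X\|_F\|Y\|_F\ge\tfrac32\tau^2\|w\|^2\|z_\tau\|^2.
$$
Since $0<\|\widehat GX\|\le\|z_\tau\|^2$, it follows that $\frac d{d\tau}\|\widehat GX\|\ge\frac32\tau\|w\|^2$. Equivalently, $\frac d{d\tau}g(z_\tau)\le\frac12\tau\|w\|^2$.

Consequently, on the whole segment
$$
\frac d{d\tau}V(z_\tau)\ge\tfrac12\tau\|w\|^2\ge\tfrac14\|w\|^2.
$$
Moving to the smallest value of $\tau$ decreases $V$ by at least $\rho^2$. □

The decrease in Lemma 3 may be obtained at the expense of feasibility. To avoid this, we add variables $t\in\mathbb R$ and $y\in\mathbb R^N$, and set
$$
f_1(x,t,y)=f_0(x)+\tfrac12(t^2+\|y\|^2),\qquad h_1(x,t,y)=h_0(x)-ty,\qquad\varphi_1=f_1+2\|h_1\|.
$$

**Proposition 3** *There is an absolute constant $C_4$ with the following property. Under the assumptions of Lemma 3, for any $(t,y)$ there is a point within distance $C_4\rho$ of $(x,t,y)$ at which $\varphi_1$ is smaller by at least $\rho^2$. If $h_1(x,t,y)=0$, then $h_1$ also vanishes at the new point.*

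*Proof* Put $v=ty$ and $e=\big||t|-\|y\|\big|$. Then
$$
\varphi_1=f_0(x)+\|v\|+\tfrac12e^2+2\|h_0(x)-v\|\ge\varphi_0(x).
$$
By shrinking the larger of $|t|$ and $\|y\|$ while keeping $v$ fixed, we can reduce $e$ by any amount up to $e$. This moves $(t,y)$ by no more than that amount. If $e\ge2\rho$, reducing $e$ by $2\rho$ proves the assertion.

Otherwise, first reduce $e$ to zero. The pairs with $e=0$ are $\pm(\|v\|^{1/2},v/\|v\|^{1/2})$, understood as zero for $v=0$. This expression is Hölder-continuous in $v$ with exponent $1/2$ and an absolute constant. So $v$ can be changed by $C\rho^2$, keeping $e=0$, through a displacement of at most $C\rho$.

If $\|h_0(x)-v\|\ge\rho^2$, move $v$ towards $h_0(x)$ by $\rho^2$. This decreases $\varphi_1$ by at least $\rho^2$, and this case cannot occur at a feasible point.

If $\|h_0(x)-v\|<\rho^2$, replace $x$ by $x'$ from Lemma 3, and $v$ by $h_0(x')$. The new point is feasible, and its value is $\varphi_0(x')\le\varphi_0(x)-\rho^2$. □

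### 3.3 Counting the calls

Fix an absolute constant $m_0$ such that, for all $m\ge m_0$, the numbers $d=\lfloor m/C_0\rfloor$ and $k=\lfloor\alpha d\rfloor$ satisfy $d\ge d_0$ and $k\ge1$. For $m\ge m_0$, take independent traps of this dimension. For $m<m_0$, take trivial traps. In both cases $N\le m$. Let $(U_1,\dots,U_T)$ be uniformly distributed and independent of the traps.

**Proposition 4** *There is an absolute constant $\alpha_1>0$ with the following property. Let $T\ge8$, and let $n_0$ be large enough in terms of $m$ and $T$. Suppose that an algorithm makes at most $\alpha_1(m+1)T$ calls of the oracle for $(f_1,h_1)$. Then, with probability at least $3/4$, its output satisfies $\|x\|>R_0$ or $\pi_T=0$.*

*Proof* Conditioning on the random choices of the algorithm, we may assume that it is deterministic. Count its output as one more call, and let $q$ bound the total number of calls. For small $\alpha_1$, we may take $q\le kT/4$ if $m\ge m_0$, and $q<T$ otherwise.

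The variables $(t,y)$ enter in a known way, and the answers for $\|x\|>2R_0$ contain no random data. We answer the other calls by a simulation that runs in stages $j=1,\dots,T$. During stage $j$, the matrices $U_1,\dots,U_j$ and the traps with indices less than $j$ are regarded as disclosed.

- If $z_j=U_j^{\mathrm T}x$ does not satisfy (17), the call is answered using $F$ and $H$ with the term $\pi_{j-1}W_j$ and all terms of index greater than $j$ deleted.
- If $z_j$ satisfies (17), stage $j$ ends. If $j=T$, the simulation stops. Otherwise the same call is answered by the truncated functions of stage $j+1$, without a further test.

Let $E$ be the event that some call with $\|x\|\le2R_0$, issued during a stage $j$, has $\|U_i^{\mathrm T}x\|\ge1/2$ for some $i>j$. Outside $E$, the simulated answers are the true ones. Indeed, if a call is answered at stage $j$, then $W_i$ and $\pi_i$ vanish near $x$ for all $i\ge j$, and hence so does $Q_i$ for $i>j$.

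Given the history of the simulation, the undisclosed matrices $U_i$ are uniformly distributed in the orthogonal complement of the disclosed ones. So the conditional expectation of $\|U_i^{\mathrm T}x\|^2$ is at most $4R_0^2d/(n_0-Td)$. Markov's inequality and a union bound give $\mathbb P(E)\le1/8$ for large $n_0$.

It remains to show that stage $T$ ends with probability at most $1/8$. If it does not end and $E$ does not occur, the output has the asserted property. Each call ends at most one stage, which settles the case $m<m_0$.

Let $m\ge m_0$. An answer at stage $j$ to a call at $(x,\lambda)$ is determined by the disclosed data and one step of the game of Section 3.1, played against the $j$-th trap with the query $(\lambda,U_j^{\mathrm T}x)$. This trap is independent of everything disclosed at the start of the stage. By Proposition 2, the conditional probability that the stage ends within $k$ steps of the game is at most $1/16$. Call such a stage short. The expected number of short stages is at most $T/16$.

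Each call is counted in at most two stages. If all $T$ stages end, then at most $2q/k\le T/2$ of them are not short. Hence at least $T/2$ are short, which has probability at most $1/8$ by Markov's inequality. □

Rescaling the problem now gives the lower bound.

**Theorem 3** *Let $M,c,s,\Delta,\Gamma>0$. There exist $\kappa=\kappa(M,c,\Gamma)>0$ and $r_0=r_0(M,c,\Gamma,\Delta)>0$ with the following property. For every integer $m\ge0$ and every $r\in(0,r_0]$, there are dimensions $n$ and $l\le m$, and a probability distribution on the problems of these dimensions in $\mathcal P(m)$, such that any deterministic or randomized algorithm making at most*
$$
\kappa\,(m+1)\,\Delta\,r^{-3}
$$
*calls of the oracle (2) returns, with probability at least $3/4$, a point $x$ for which both assertions below hold.*

(a) *The point $x$ is not an $(r,\Gamma)$-minimizer.*

(b) *If $x$ is feasible, then there is a feasible $y\in\mathcal B(x,r)$ with $f(y)<f(x)-\Gamma r^3$.*

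*Proof* Let $x$ now stand for all variables of $(f_1,h_1)$. For $a>0$ and $\sigma\in(0,1]$, set
$$
f(x)=a\sigma^3f_1(x/\sigma),\qquad h(x)=(2/c)\,a\sigma^3h_1(x/\sigma),\qquad x^0=0.
$$
Then $\varphi(x)=a\sigma^3\varphi_1(x/\sigma)$, and a call for $(f,h)$ is equivalent to a call for $(f_1,h_1)$. By Lemma 2, (A1) holds for a sufficiently small $a=a(M,c)$. Choose
$$
\rho=\min\Big\{\frac1{50},\ \frac a{2\Gamma C_4^3}\Big\},\qquad\sigma=\frac r{C_4\rho},\qquad T=\Big\lfloor\frac{\Delta}{C_5a\sigma^3}\Big\rfloor,
$$
where $C_5$ is an absolute constant such that $\chi F\le C_5T$. For small $r$, we have $\sigma\le1$ and $T\ge8$.

Since $\varphi_1(0)=0$ and $\varphi_1(x)\ge\|x\|^2/2-C_5T$, assumption (A2) holds. Moreover, $\|x/\sigma\|\le C\sqrt T$ on the initial level set. There Lemma 2 gives
$$
\|f'(x)\|\le Ca\sigma^2\sqrt T\le C\sqrt{a\sigma\Delta},
$$
which is at most $M$ for small $r$. As $l=N\le m$, (A3) holds as well. None of these restrictions on $r$ involves $m$.

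Choose $\kappa$ so that $\kappa\Delta r^{-3}\le\alpha_1T$. By Propositions 3 and 4, with probability at least $3/4$ there is a point within distance $C_4\rho\sigma=r$ of the output at which $\varphi$ is smaller by at least
$$
a\sigma^3\rho^2=\frac{ar^3}{C_4^3\rho}\ge2\Gamma r^3.
$$
This point is feasible if the output is feasible. □

For $\Gamma\ge14\Gamma_0$, Theorems 1 and 3 together give the order $(m+1)\Delta r^{-3}$ stated in the introduction.

## 4 Concluding remarks

The principle proposed in [13], that the degeneracy subspace alone needs special treatment, has an exact counterpart in global complexity. On the complement of this subspace, one multiplier and one correction step recover all the second-order information that is needed. Along it, a number of evaluations proportional to its dimension is unavoidable in the worst case. This cost recurs throughout the run, and it cannot be removed by reusing old Hessians or by sampling random multipliers.

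The results have several limits. The lower bound concerns approximate local minimality in a large number of variables. It says nothing about first-order conditions alone, since the starting point of our hard problems is already stationary. It also does not explain the particular short steps observed in [13], or exclude faster convergence from good primal-dual starting points [8,12,17,18]. The upper bound counts evaluations. Algorithm 21 uses the constant $M$ and global solutions of nonconvex subproblems, for which the cited running time is polynomial only when $m$ is fixed. We have not tested the method numerically, and we have not determined the optimal dependence on $s$ and $c$.
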